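\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\ii}{\mathrm i}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Efficient Estimation in a Gaussian Network Traffic Model\\ with Unknown, Regularly Varying Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traffic on the unmonitored links of a computer network can be predicted from a Gaussian model in which one parameter governs both the means and the covariances of the link loads, and all flows share a temporal correlation. Vaughan, Stoev and Michailidis proved that iterated generalized least squares (GLS) on a window average is asymptotically as good as GLS with the true weights. We replace this benchmark by the optimal one. Without knowing the temporal correlation, our estimator attains the local asymptotic minimax bound of the model in which it is known. Besides their rank and positivity conditions, we assume that the traffic is nondeterministic and that its spectrum is regularly varying at the origin, with a finite positive limit if the index is zero. Under long memory we add a rank condition, which holds for all but finitely many values of the mean--variance exponent. Away from the origin the spectrum needs no smoothness and may have a singular part. For fractional Gaussian noise with $H>1/2$, under that rank condition, the error bound for the kriging weights improves from $m^{H-1}$ to $m^{-1/2}$, where $m$ is the window size. Finally, we show that the assumption at the origin cannot be omitted.
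\end{abstract}

\section{Introduction and Preliminaries}

A backbone network carries many source--destination \emph{flows} along fixed routes. The load on a \emph{link} is the total of the flows that cross it, and often only some of the links are monitored. Vaughan, Stoev and Michailidis (2010), abbreviated VSM, predict the other links from a Gaussian model in which a vector $\beta$ determines the mean of each flow and, through a power law, its variance. They estimate $\beta$ by iterated generalized least squares (iGLS), applied to the average of the last $m$ observations. Their main theorem states that iGLS is strongly consistent and asymptotically equivalent to GLS with the true weights.

That benchmark leaves two things unused. The link covariances carry information on $\beta$, and the window average is not the best estimate of the mean of a correlated series. Further iterations recover neither. The difficulty in recovering them is that the temporal correlation is unknown and typically long--range.

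Both sources of information are familiar. Vardi (1996) and Cao et al.\ (2000) use link covariances in network tomography, and Jobson and Fuller (1980) obtain the corresponding gain over GLS for independent data. For dependent data, Conti, De Giovanni and Naldi (2010, 2012) estimate traffic matrices under long memory, fitting the Hurst parameter along with the flows. Takabatake, Yu and Zhang (2025) study exact maximum likelihood for parametric Gaussian processes with unknown mean. Norlyk (2026) lets the mean and the autocovariances share parameters, in parametric short--memory models that need not be Gaussian. For the mean alone, Adenstedt (1974) found the optimal weights and Dahlhaus (1995) gave a feasible efficient estimator under long memory; see the survey of Ginovyan (2026).

This work attains the full information bound for $\beta$ with no parametric model for the temporal correlation. Beyond the rank and positivity conditions of VSM, we need Szeg\H{o}'s condition, a regular variation condition at frequency zero and, under long memory, one more rank condition. The main new step estimates the link covariance matrix, up to scale, with \emph{exactly} the asymptotic variance of $m$ independent observations. Its only assumption on the spectrum is Szeg\H{o}'s condition.

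Section 2 recalls the model and derives the optimal benchmark. Section 3 constructs the estimator and states the results. All proofs are collected in the Appendix.

\section{Network Model and Benchmarks}

\subsection{The Traffic Model and Iterated GLS}

Suppose that $d$ links are observed. Let $A_o$ be their routing matrix, with entries $0$ or $1$. The flow means are $F\beta$, where $F$ is known and $\beta\in\R^p$. For a known exponent $\gamma>0$, put
\[
M=A_oF,\qquad \Sigma(b)=A_o\diag(|Fb|^{2\gamma})A_o^\top,\qquad G(b)=\Sigma(b)^{-1}.
\]
We omit the argument when $b=\beta$. The following condition of VSM is assumed throughout.

\medskip
\noindent{\bf (A)} {\it $A_o$ has full row rank, $M$ has full column rank, and $F\beta>\vec0$.}
\medskip

\noindent Numbering the observations backwards from the present, we can write their model as
\begin{equation}\label{e:model}
Y(t)=M\beta+\sigma\Sigma^{1/2}Z(t),\qquad 1\le t\le m .
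\end{equation}
The $d$ coordinates of $Z$ are independent, stationary, standard Gaussian series with a common correlation function $\rho$. Both $\sigma>0$ and $\rho$ are unknown.

Let $\overline Y$ be the window average, define $\sigma_m$ by $\var(\overline Y)=\sigma_m^2\Sigma$, and set $\Omega=M^\top GM$. The iGLS sequence starts at $\wh\beta_1=(M^\top M)^{-1}M^\top\overline Y$, and $\wh\beta_{k+1}$ is the regression of $\overline Y$ on $M$ with weight matrix $G(\wh\beta_k)$. Theorem 1 of VSM shows that if $\rho(t)\to0$, then $\wh\beta_k\to\beta$ almost surely for $k\ge1$, and for $k\ge2$
\begin{equation}\label{e:VSM}
\wh\beta_k-\wh\beta_{GLS}=o_P(\sigma_m),\qquad \wh\beta_{GLS}:=\Omega^{-1}M^\top G\overline Y,\qquad \var(\wh\beta_{GLS})=\sigma_m^2\Omega^{-1}.
\end{equation}

Write $\rho(t)=\int_{-\pi}^\pi e^{\ii t\lambda}\nu(d\lambda)$. Let $f$ be the density of the absolutely continuous part of $\nu$ with respect to $\ell(d\lambda)=d\lambda/2\pi$. We shall use two spectral conditions.

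\medskip
\noindent{\bf (S)} {\it $\int\log f\,d\ell>-\infty$.}

\smallskip
\noindent{\bf (R)} {\it On some interval $(-\delta_0,\delta_0)$, the measure $\nu$ has no singular part and $f(\lambda)=|1-e^{\ii\lambda}|^{2a}L(|\lambda|)$, where $a>-1/2$ and $L$ is slowly varying at $0$. If $a=0$, then $L(0+)$ exists in $(0,\infty)$.}
\medskip

\noindent Szeg\H{o}'s condition (S) says that the traffic is nondeterministic, that is, it cannot be predicted from its past without error. In (R), neither $a$ nor $L$ is known, and $a<0$ means long memory. Fractional Gaussian noise (fGn), the traffic model used by VSM, satisfies both conditions with $a=1/2-H$.

\subsection{The Benchmark for Known Correlation}

Assume (S), so that $R=(\rho(s-t))_{s,t\le m}$ is invertible, and define
\[
v_m=(\vec1^\top R^{-1}\vec1)^{-1},\qquad Y^*=v_m\sum_{s,t}(R^{-1})_{st}Y(t),\qquad W=\frac1m\sum_{s,t}(R^{-1})_{st}Z(s)Z(t)^\top .
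\]
Thus $Y^*$ is the best linear unbiased estimator (BLUE) of $M\beta$. Choose an orthogonal $O$ with first row $\sqrt{v_m}\,\vec1^\top R^{-1/2}$. Applying $OR^{-1/2}$ to $Z$ in the time variable gives independent $N(0,I_d)$ vectors $Z_1',\dots,Z_m'$ such that
\begin{equation}\label{e:white}
Y^*=M\beta+\sigma\sqrt{v_m}\,\Sigma^{1/2}Z_1',\qquad W=\frac1m\sum_{t=1}^m Z_t'Z_t'^\top .
\end{equation}

For $z\in\R^p$, let $\dot\Sigma_z$ be the derivative of $\Sigma(\cdot)$ at $\beta$ in the direction $z$, and let $S_z$ be the traceless part of $\Sigma^{-1/2}\dot\Sigma_z\Sigma^{-1/2}$. Define the symmetric matrix $J$ by $z^\top Jz=\frac12\tr S_z^2$, and put $\tau_m=m\sigma^2v_m$. Removing from the score for $\beta$ its projection on the score for $\sigma$ leaves the vector $\Delta_m$ given by
\begin{equation}\label{e:score}
z^\top\Delta_m=\frac m{\tau_m}z^\top M^\top G(Y^*-M\beta)+\frac m2\tr(S_zW),\qquad
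\I_m:=\var(\Delta_m)=m\Big(\frac{\Omega}{\tau_m}+J\Big).
\end{equation}
Our benchmark is one scoring step from the true parameter, $\wh\beta_*=\beta+\I_m^{-1}\Delta_m$. Like $\wh\beta_{GLS}$, it cannot be computed from the data. Its variance is the Cram\'er--Rao bound for known $\rho$, and
\begin{equation}\label{e:order}
\var(\wh\beta_*)=\I_m^{-1}\preceq\sigma^2v_m\Omega^{-1}\preceq\sigma_m^2\Omega^{-1}=\var(\wh\beta_{GLS}).
\end{equation}

In the covariances, a rescaling of $\beta$ can be absorbed in $\sigma$. Apart from exceptional exponents, they are informative in every other direction.

\begin{proposition}\label{p:rank}
Fix $A_o$, $F$ and $\beta$ satisfying {\rm(A)}. Then $J\beta=0$. Moreover, $\rank J=p-1$ for $\gamma=1/2$ and for all but finitely many $\gamma>0$.
\end{proposition}

\section{Estimation under Unknown Temporal Dependence}

Both parts of the construction use tapered Fourier coefficients. Fix a nondecreasing $C^\infty$ function $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For an integer $\kappa\ge100$, take the Meyer--type window
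\[
\chi_\kappa(s)=\sin\big(\tfrac\pi2\omega(\kappa s)\big)\cos\big(\tfrac\pi2\omega(\kappa(s-1))\big).
\]
With $n=\lfloor m/(1+1/\kappa)\rfloor$ and $\lambda_j=2\pi j/n$, set, for a real series $x$,
\begin{equation}\label{e:xi}
\xi_j(x)=\sqrt{2/n}\sum_{t=1}^m\chi_\kappa(t/n)\,x(t)\,e^{-\ii t\lambda_j},\qquad 0<j<n/2 .
\end{equation}
Below, the integer $\kappa_0\ge100$ is a sufficiently large absolute constant, chosen in the proof of Proposition \ref{p:cov}.

\subsection{Estimating Traffic Means}

Following Dahlhaus (1995), we insert an estimate of the memory parameter in the optimal weights. We use the weights of Adenstedt (1974),
\[
w_t(a)=\binom{m-1}{t-1}\frac{{\rm B}(t+a,\,m-t+1+a)}{{\rm B}(a+1,a+1)},\qquad 1\le t\le m,
\]
where B is the beta function. They are positive and sum to one. Take $\kappa=\kappa_0$ and $h=\lfloor m^{1/4}\rfloor$, and for $h'\in\{h,2h\}$ let
\[
\wh f(h')=\frac1{2h'}\sum_{h'<j\le2h'}|\xi_j(Y_1-\overline Y_1)|^2,
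\]
where $Y_1$ is the load on the first link. Round $\frac12\log_2\{\wh f(2h)/\wh f(h)\}$ down to a multiple of $1/\log m$, and let $\wh a$ be the maximum of the result and $-1/2$. Put
\[
\wt Y=\sum_{t=1}^m w_t(\wh a)Y(t),\qquad \wh\tau=\wh f(h)/\Sigma_{11}(\wh\beta_1).
\]

\begin{proposition}\label{p:mean}
Assume {\rm(A)}, {\rm(S)} and {\rm(R)}, and let $c_a=\Gamma(2a+1)/{\rm B}(a+1,a+1)$. Then:

{\it (i)} $v_m\sim c_am^{-1-2a}L(1/m)$ and $\wt Y-Y^*=o_P(\sqrt{v_m})$.

{\it (ii)} In probability, $\wh\tau/\tau_m\to1$ if $a=0$, and $\log\wh\tau/\log\tau_m\to3/4$ if $a\ne0$.
\end{proposition}

\noindent The ideas behind this proposition are known. In particular, for continuous positive $L$ the formula for $v_m$ is a case of Theorem 1.1 of Danka and Totik (2018). The Appendix proves the version that we need.

\subsection{Estimating the Covariances}

Let $e_1,\dots,e_d$ be the coordinate vectors and ${\cal U}=\{e_i:i\ge2\}\cup\{e_i+e_j:i<j\}$. The numbers
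\[
\theta_u(b)=\log\frac{u^\top\Sigma(b)u}{\Sigma_{11}(b)},\qquad u\in{\cal U},
\]
determine $\Sigma(b)$ up to scale. If $d=1$, there are none, and the corresponding terms below are dropped. Write $\wt u=\Sigma^{1/2}u/\|\Sigma^{1/2}u\|$. If the data could be whitened, their sample covariance would estimate $\theta(\beta)$ with error $Q/\sqrt m$, to first order, where
\[
Q_u=\sqrt m\,(\wt u^\top W\wt u-\wt e_1^\top W\wt e_1).
\]
By \eqref{e:white}, $Q$ is asymptotically normal with covariance matrix $V=V(\beta)$, where
\[
V_{uu'}=2\big\{1+(\wt u^\top\wt u')^2-(\wt u^\top\wt e_1)^2-(\wt u'^\top\wt e_1)^2\big\}.
\]

Under (S) alone, every frequency band may contain arbitrarily high spectral peaks, which can dominate an average of the periodogram. We therefore add the \emph{norms} of small groups of Fourier coefficients. Peaks then affect the variance only through their total mass. Larger groups are more efficient but less resistant to peaks, so the group size is chosen from the data.

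Let $K=\lfloor\log m\rfloor$ and $B_i=(\pi(i-1)/K,\pi i/K]$, $1\le i\le K$. For each \emph{level} $0\le l\le l_m:=\lfloor\frac14\log_2K\rfloor$, let $\kappa_l=16^l\kappa_0$ and $\psi_l(s)=\max\{-\kappa_l,\min(s,\kappa_l)\}$. On $\R^K$, write $\|\cdot\|_K=\|\cdot\|/\sqrt K$.

\medskip
\noindent{\bf Algorithm:} {\it (Estimation of $\theta_u$)}

\smallskip
{\it (i)} At level $l$, use \eqref{e:xi} with $\kappa=\kappa_l$. Keep the $\lambda_j\in B_i$ at distance at least $m^{-1/2}$ from the ends of $B_i$. Split them into groups $g$ of $\kappa_l$ consecutive frequencies, discarding any remainder. Set
\[
N_{il}(x)=\sum_g\Big(\sum_{j\in g}|\xi_j(x)|^2\Big)^{1/2},\qquad
T_{il}=2\sqrt{\frac mK}\,\log\frac{N_{il}(u^\top Y-u^\top\overline Y)}{N_{il}(Y_1-\overline Y_1)} .
\]

{\it (ii)} Let $\wh T$ be the smallest root of $\sum_i\psi_0(T_{i0}-\wh T)=0$. Define $\Psi_l\in\R^K$ by $\Psi_{il}=\psi_l(T_{il}-\wh T)$.

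\smallskip
{\it (iii)} Let $\wh l$ be the first $l<l_m$ with $\|\Psi_{l+1}-\Psi_l\|_K>2^{-l}$, or $l_m$ if there is none. Return
\[
\wh\theta_u=\sqrt{\frac Km}\Big(\wh T+\frac1K\sum_{i=1}^K\Psi_{i\wh l}\Big).
\]

\begin{proposition}\label{p:cov}
Under {\rm(A)} and {\rm(S)}, we have $\sqrt m\,(\wh\theta-\theta(\beta))=Q+o_P(1)$.
\end{proposition}

\noindent See the Appendix for the proof. Adapting to an unknown spectrum band by band goes back to Hannan (1963). The clipping is that of Huber (1964), and the comparison of successive levels is in the spirit of Lepskii (1990).

\subsection{The Joint Estimator}

Let $\wt\beta$ be a measurable minimizer of
\begin{equation}\label{e:crit}
\frac1{\wh\tau}(\wt Y-Mb)^\top G(\wh\beta_1)(\wt Y-Mb)+(\wh\theta-\theta(b))^\top V(\wh\beta_1)^{-1}(\wh\theta-\theta(b))
\end{equation}
over the ball $\|b-\wh\beta_1\|\le1/\log m$. If this ball is not contained in $\{b:Fb>\vec0\}$, or an earlier step is undefined, set $\wt\beta=\wh\beta_1$. This estimator depends only on the data and on $A_o$, $F$ and $\gamma$.

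To state its optimality, let $\E_\zeta$, for $\zeta\in\R^p$, refer to the model \eqref{e:model} with the same $\rho$ and with parameters $\beta_\zeta=\beta+\I_m^{-1/2}\zeta$ and $\sigma_\zeta$, where $\det(\sigma_\zeta^2\Sigma(\beta_\zeta))=\det(\sigma^2\Sigma)$. Let ${\cal N}$ be a standard normal vector in $\R^p$.

\begin{theorem}\label{t:main}
Assume {\rm(A)}, and let $m\to\infty$.

{\it (i)} If $\rho(t)\to0$, then $\wt\beta\to\beta$ almost surely. In particular, $F\wt\beta>\vec0$ eventually.

{\it (ii)} Assume {\rm(S)} and {\rm(R)}. If $a<0$, assume also that $\rank J=p-1$. Then
\[
\I_m^{1/2}(\wt\beta-\wh\beta_*)=o_P(1)\qquad\mbox{and}\qquad \I_m^{1/2}(\wt\beta-\beta)\stackrel{d}{\longrightarrow}{\cal N}.
\]

{\it (iii)} Under the conditions of (ii), let the loss $\varpi:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. Any estimators $b_m$, including ones that use $\rho$, satisfy
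\[
\sup_{\Xi\subset\R^p\ {\rm finite}}\ \liminf_{m\to\infty}\ \max_{\zeta\in\Xi}\ \E_\zeta\,\varpi\big(\|\I_m^{1/2}(b_m-\beta_\zeta)\|\big)\ \ge\ \E\,\varpi(\|{\cal N}\|).
\]
For $b_m=\wt\beta$, the expectation on the left converges to the right--hand side for every $\zeta$.
\end{theorem}

The conclusion is stronger than \eqref{e:VSM}, and it needs a hypothesis at the origin that \eqref{e:VSM} does not. The next result shows that some such hypothesis is unavoidable. All the spectra in it satisfy (S) and $\rho(t)\to0$.

\begin{proposition}\label{p:imp}
Assume {\rm(A)}. No sequence of estimators $b_m$ satisfies $\I_m^{1/2}(b_m-\wh\beta_*)=o_P(1)$ for every pair $(\sigma,\rho)$ such that $\nu$ is absolutely continuous and $1\le\sigma^2f\le2$.
\end{proposition}

\noindent Both results are proved in the Appendix. We close with a comparison of $\wt\beta$ and iGLS.

\medskip
\noindent{\bf Remarks:}
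\begin{enumerate}
\item Under the conditions of part (ii), \eqref{e:order} shows that $\wt\beta$ is asymptotically at least as accurate as $\wh\beta_{GLS}$ in every direction. For $a=0$, the information per observation increases by $J$. For $a>1/2$, the rate improves in every direction, since $v_m=m^{-1-2a+o(1)}$ while $m^2\sigma_m^2\ge\sigma^2\int\sin^2(m\lambda/2)f\,d\ell$ stays away from zero.

\item The case $a<0$ matters most for traffic. Let $\varphi$ be smooth and scale invariant, that is, $\varphi(sb)=\varphi(b)$ for $s>0$. Examples are the share of a flow in the total traffic and the kriging weights $\Sigma_{uo}\Sigma_{oo}^{-1}$ of VSM. Under the conditions of part (ii),
\[
\varphi(\wt\beta)-\varphi(\beta)=O_P(m^{-1/2}).
\]
By \eqref{e:VSM}, the iGLS error has exact order $\sigma_m$ when $\nabla\varphi(\beta)\neq0$ and $\rho(t)\to0$. For fGn, $\sigma_m=\sigma m^{H-1}$. At the value $H=0.8$ that VSM report as typical, the rates are $m^{-0.5}$ and $m^{-0.2}$. Thus the optimality of iGLS noted in their Remark 4 holds only relative to GLS.

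\item Parts (ii) and (iii) do not require $\rho(t)\to0$. For instance, $\nu$ may have atoms away from the origin.

\item The results are asymptotic, for a fixed network and a fixed $\rho$. They rely on the Gaussian covariance model \eqref{e:model}, whereas iGLS uses that model only to choose its weights. The tuning constants were chosen for the proofs, and we make no claim about short windows.
\end{enumerate}

\section{Appendix}

\subsection{On the Tapered Fourier Coefficients}

The window $\chi_\kappa$ vanishes outside $(0,1+1/\kappa)$, equals $1$ on $[1/\kappa,1]$, and satisfies $\sum_{k\in\mathbb Z}\chi_\kappa(s+k)^2=1$. Hence $\sum_t\chi_\kappa(t/n)^2e^{\ii t\lambda_j}$ equals $n$ if $n$ divides $j$, and $0$ otherwise. This gives the first of two facts.

\medskip
\noindent{\bf (F1)} For standard Gaussian white noise $x$, the real and imaginary parts of the $\xi_j(x)$, $0<j<n/2$, are independent $N(0,1)$ variables.

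\smallskip
\noindent{\bf (F2)} The kernel $\Phi(\lambda)=\sum_t\chi_\kappa(t/n)e^{\ii t\lambda}$ satisfies $|\Phi(\lambda)|\le C_An(1+n|\lambda|/\kappa)^{-A}$ for $|\lambda|\le\pi$ and every $A$. For large $n$, $|\Phi(\lambda)|\ge n/2$ when $|\lambda|\le\pi/n$.
\medskip

\noindent The upper bound follows from summation by parts, as $|\chi_\kappa^{(A)}|\le C_A\kappa^A$. For the lower bound, $\Phi$ is within $2n/\kappa+2$ of $\sum_{t=1}^ne^{\ii t\lambda}$, whose modulus is at least $2n/\pi$.

Call a term \emph{negligible} if it is $O(m^{-A})$ in $L^2$ for every $A$. By (F2), uniformly in $\kappa\le\kappa_0\log m$, the part of a stationary series with spectrum at distance at least $m^{-4/5}$ from $\lambda_j$ contributes negligibly to $\xi_j$. So does the sample mean, if $\lambda_j\ge m^{-4/5}$. Note that $\kappa_l\le\kappa_0K$ for all $l\le l_m$.

\subsection{Proofs}

\begin{proof}[Proof of Proposition \ref{p:rank}]
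We have $Jz=0$ exactly when $\dot\Sigma_z$ is a multiple of $\Sigma$. Since $\dot\Sigma_\beta=2\gamma\Sigma$, we get $J\beta=0$, and $\rank J=p-1$ whenever $z\mapsto\dot\Sigma_z$ is injective. The entries of $A_o$ are $0$ or $1$, so the diagonal of $\dot\Sigma_z$ is $2\gamma M_\gamma z$, where $M_\gamma=A_o\diag(|F\beta|^{2\gamma-1})F$. As a function of $\gamma$, $\det(M_\gamma^\top M_\gamma)$ is a finite linear combination of real exponentials. It is nonzero at $\gamma=1/2$, because $M_{1/2}=M$. Hence it has finitely many real zeros.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:mean}]
Let $P_{m,a}(\lambda)=\sum_tw_t(a)e^{\ii(t-1)\lambda}$ and $d\nu_a=|1-e^{\ii\lambda}|^{2a}d\ell$. Adenstedt (1974) showed that the $w_t(a)$ are the BLUE weights for $\nu_a$, with variance
\[
v_{m,a}={\rm B}(m,2a+1)/{\rm B}(a+1,a+1)\sim c_am^{-1-2a}.
\]
Let $p_k$ be the orthonormal polynomials for the weight $(1-s^2)^{a+1/2}$ on $[-1,1]$. By the classical formulas for ultraspherical polynomials (Szeg\H{o}, 1975, Sections 4.7 and 4.9), $|P_{m,a}(\lambda)|=|p_{m-1}(\cos(\lambda/2))|/p_{m-1}(1)$ and $p_{m-1}(1)\asymp m^{a+1}$, locally uniformly in $a$. The inequality of Nevai, Erd\'elyi and Magnus (1994) gives $(1-s^2)^{a+1}p_k(s)^2\le2e\{2+\sqrt2(a+1/2)\}/\pi$. Since also $|P_{m,a}|\le1$,
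\begin{equation}\label{e:Pbound}
|P_{m,a}(\lambda)|\le C(1+m|\lambda|)^{-1-a},\qquad|\lambda|\le\pi,
\end{equation}
locally uniformly in $a>-1/2$.

\smallskip
{\it Step 1: deterministic weights.} Let $a_m\to a$. The densities $s\mapsto mw_{\lceil ms\rceil}(a_m)$ on $(0,1)$ converge pointwise to the Beta$(a+1,a+1)$ density, by Stirling's formula. Scheff\'e's lemma then gives $\sup_\lambda|P_{m,a_m}-P_{m,a}|\to0$. We claim that, for $L_1=L$ and for $L_1=1/L$,
\begin{equation}\label{e:near}
\int_{|\lambda|<\delta_0}|P_{m,a_m}(\lambda)|^2L_1(|\lambda|)\,d\nu_a\sim v_{m,a}L_1(1/m).
\end{equation}
Here $\delta_0$ is reduced, if necessary, so that $\log L$ is locally bounded on $(0,\delta_0]$. Substitute $s=m\lambda$ in
\[
m^{1+2a}\int_{|\lambda|<\delta_0}\Big(|P_{m,a_m}|^2\frac{L_1(|\lambda|)}{L_1(1/m)}-|P_{m,a}|^2\Big)d\nu_a .
\]
The integrand tends to zero pointwise. By \eqref{e:Pbound} and Potter's bounds, it is eventually dominated by $C|s|^{2a}(1+|s|)^{-2-2a+\epsilon}\max(|s|^\epsilon,|s|^{-\epsilon})$, which is integrable for small $\epsilon$. On $|\lambda|\ge\delta_0$, both $|P_{m,a}|^2$ and $|P_{m,a_m}|^2$ are $O(m^{-2-2a+\epsilon})$. This proves \eqref{e:near}, and also
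\begin{equation}\label{e:upper}
v_m\le\int|P_{m,a_m}|^2d\nu\sim v_{m,a}L(1/m).
\end{equation}

{\it Step 2: the lower bound.} We localize with a fast decreasing polynomial, as in Danka and Totik (2018). Let $P$ be the polynomial whose coefficients are the BLUE weights for $\nu$. By (S), $f=|g|^2$ for an outer function $g\in H^2$, and $\|Pg\|_{H^2}^2\le v_m\le1$. For each $s<1$, it follows that $|P|\le C_s$ on the circle of radius $s$, so the coefficients of $P$ are at most $C_ss^{-m}$. Thus $|P|\le e^{o(m)}$ on the unit circle.

Fix $\epsilon>0$, and let $m'=m+\lceil\epsilon m\rceil$. The covariance of a linear unbiased estimator with the BLUE is the variance of the BLUE. Hence
\[
v_{m',a}=\int P(e^{\ii\lambda})\Big(\frac{1+e^{\ii\lambda}}2\Big)^{m'-m}\,\overline{P_{m',a}(\lambda)}\,d\nu_a .
\]
The region $|\lambda|\ge\delta_0$ contributes an exponentially small amount. By Cauchy--Schwarz and \eqref{e:near} with $L_1=1/L$, the rest is at most $(1+o(1))\{v_mv_{m',a}/L(1/m)\}^{1/2}$. So $v_m\ge(1+o(1))v_{m',a}L(1/m)$, and letting $\epsilon\downarrow0$ gives the formula for $v_m$. By the same property of the BLUE and \eqref{e:upper},
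\begin{equation}\label{e:det}
\E\Big\|\sum_tw_t(a_m)Y(t)-Y^*\Big\|^2=\sigma^2\tr\Sigma\,\Big(\int|P_{m,a_m}|^2d\nu-v_m\Big)=o(v_m).
\end{equation}

{\it Step 3: the estimates $\wh a$ and $\wh\tau$.} Up to negligible terms, $\wh f(h')$ involves only the frequencies $\lambda_h/2\le|\lambda|\le5\lambda_h$. There $f(\lambda)\sim f(\lambda_h)|\lambda/\lambda_h|^{2a}$ uniformly, and $f(\lambda_h)=m^{-3a/2+o(1)}$. The probability measure $n^{-1}|\Phi|^2d\ell$ has negligible mass outside $|\lambda|\le m^{-4/5}=o(\lambda_h)$. Therefore
\[
\E\wh f(h')\sim\sigma^2\Sigma_{11}f(\lambda_h)(h'/h)^{2a}\int_1^2s^{2a}ds .
\]
By (F1), the real coordinates of the coefficients generated by these frequencies have covariance matrix at most $Cf(\lambda_h)I$. So $\wh f(h')/\E\wh f(h')=1+O_P(h^{-1/2})$. This proves (ii). It also shows that, before rounding, $\wh a$ is within $O_P(m^{-1/8})$ of a deterministic sequence tending to $a$. With probability tending to one, $\wh a$ thus takes one of two deterministic values, both tending to $a$. Apply \eqref{e:det} to each of them.
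\end{proof}

\begin{proof}[Proof of Proposition \ref{p:cov}]
Fix $u$. Put $x(t)=\wt u^\top Z(t)$, $y(t)=\wt e_1^\top Z(t)$ and $r=\wt u^\top\wt e_1\in(-1,1)$. Then
\[
Q_u=m^{-1/2}(x^\top R^{-1}x-y^\top R^{-1}y),\qquad \E Q_u^2=V_{uu}=4(1-r^2),
\]
and $T_{il}=\sqrt{m/K}\,\theta_u(\beta)+X_{il}$, where
\[
X_{il}=2\sqrt{m/K}\,\log\{N_{il}(x-\overline x)/N_{il}(y-\overline y)\}.
\]

{\it Step 1: reduction to independent bands.} Let $x^i,y^i$ be the components of $x,y$ with spectrum in $B_i\cup(-B_i)$, and define
\[
X_{il}^\circ=2\sqrt{m/K}\,\log\frac{N_{il}(x^i)}{N_{il}(y^i)},\qquad \Psi^\circ_{il}=\psi_l(X^\circ_{il}),\qquad U_l^\circ=K^{-1/2}\sum_i\Psi^\circ_{il}.
\]
The pairs $(x^i,y^i)$ are independent over $i$, and $(x^i,y^i)$ has the law of $(y^i,x^i)$. Hence the vectors $(\Psi^\circ_{il})_{l\le l_m}$ are independent over $i$ and symmetric about zero.

Let $B_i'$ be the middle half of $B_i$. By Jensen's inequality and (S),
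\[
\int_{B_i'}f\,d\ell\ge\frac1{4K}\exp\Big(-4K\int|\log f|\,d\ell\Big)\ge m^{-C}.
\]
At each level, $B_i'$ is covered by at most $m$ intervals $|\lambda-\lambda_j|\le\pi/n$ around retained frequencies. By (F2), one of the corresponding $\xi_j(x^i)$ has second moment at least $m^{-C-1}$. Since it is Gaussian, $\PP(N_{il}(x^i)<m^{-C'})\le m^{-2}$ for a suitable $C'$. Also, $N_{il}(x-\overline x)-N_{il}(x^i)$ is negligible, and the same statements hold for $y$. A union bound gives
\begin{equation}\label{e:couple}
\PP\Big(\max_{i\le K,\ l\le l_m}|X_{il}-X^\circ_{il}|>1/m\Big)=O(1/m).
\end{equation}
In particular, for fixed $l$, the sum $U_l=K^{-1/2}\sum_i\psi_l(X_{il})$ differs from $U_l^\circ$ by $o(1)$ in $L^2$.

\smallskip
{\it Step 2: the variance at a fixed level.} Fix $l$ and write $\kappa=\kappa_l$. We show that
\begin{equation}\label{e:var}
\limsup_{m\to\infty}\E(U_l^\circ)^2\le V_{uu}+C\kappa^{-1/2}.
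\end{equation}
In this step and the next, $C$ denotes absolute constants.

For $\lambda\in(0,\pi)$, let $B_{i(\lambda)}$ be the band containing $\lambda$. Then $\E(U_l^\circ)^2=\pi^{-1}\int_0^\pi\E(\Psi^\circ_{i(\lambda)l})^2d\lambda$, and the integrand is at most $\kappa^2$. By Fatou's lemma, it suffices to bound its upper limit for almost every $\lambda$. By Lebesgue's differentiation theorem for measures, we may assume that $f(\lambda)>0$ and that, with $i=i(\lambda)$,
\[
|\nu-f(\lambda)\ell|(B_i)=o(1/K),
\]
where $|\cdot|$ denotes total variation. Rescaling $\nu$ does not affect $X^\circ_{il}$, so take $f(\lambda)=1$.

Put $B=B_i\cup(-B_i)$, and let $q\sim n/(2\kappa K)$ be the number of groups. Stack the real and imaginary parts of the retained coefficients of $x^i$ and $y^i$ in vectors $\xi,\xi'\in\R^{2\kappa q}$, with blocks $\xi_g,\xi_g'$. Each vector has the same covariance matrix $\Gamma$, with diagonal blocks $\Gamma_g$. Moreover, $\xi'=r\xi+\sqrt{1-r^2}\,\xi''$ for an independent copy $\xi''$ of $\xi$.

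For $\alpha\in\R^{2\kappa q}$, let $\wh\alpha$ be the transfer function of the linear functional $\alpha^\top\xi$. By (F1), $\int|\wh\alpha|^2d\ell=\|\alpha\|^2$. By (F2), the moduli of the transfer functions of all the coordinates have sum at most $C_\kappa\sqrt n$. Since $n|\nu-\ell|(B)=o(q)$, we obtain
\begin{equation}\label{e:quad}
\alpha^\top\Gamma\alpha=\int_B|\wh\alpha|^2d\nu\le\|\alpha\|^2+o(q)\|\alpha\|_\infty^2,
\end{equation}
uniformly in $\alpha$. The entries of $\Gamma_g-I$ are integrals of products of two such transfer functions against $1_B\,d\nu-d\ell$, and the part outside $B$ is negligible. The same bound therefore gives $\sum_g\|\Gamma_g-I\|=o(q)$. So $\Gamma_g\to I$ uniformly over all but $o(q)$ groups.

Let $N=\sum_g\|\xi_g\|$ and $N'=\sum_g\|\xi'_g\|$. Their gradients $\alpha,\alpha'$ have blocks $\xi_g/\|\xi_g\|$ and $\xi_g'/\|\xi_g'\|$. The Gaussian Poincar\'e inequality and \eqref{e:quad} give $\var N=O(q)$. A standard normal vector in $\R^{2\kappa}$ has expected norm at least $\sqrt{2\kappa-1}$. Consequently,
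\begin{equation}\label{e:Nlow}
\PP\big(\min(N,N')\ge q\sqrt{2\kappa-2}\big)\to1 .
\end{equation}
The difference $N-N'$ has mean zero and is an even Lipschitz function of $(\xi,\xi'')$. An even function has no Hermite component of degree one, so its Poincar\'e inequality holds with constant $1/2$. Using \eqref{e:quad},
\begin{align*}
\E(N-N')^2&\le\tfrac12\E\big\{(\alpha-r\alpha')^\top\Gamma(\alpha-r\alpha')+(1-r^2)\alpha'^\top\Gamma\alpha'\big\}\\
&\le\sum_g\big(1-r\,\E\alpha_g^\top\alpha_g'\big)+o(q).
\end{align*}
The expectation $\E\alpha_g^\top\alpha_g'$ is a bounded function of $\Gamma_g$, continuous at $I$. When $\Gamma_g=I$, we have $\E\xi_g^\top\xi'_g=2\kappa r$, and hence
\[
|\E\alpha_g^\top\alpha_g'-r|\le\E\big|1-\|\xi_g\|\|\xi_g'\|/2\kappa\big|\le C\kappa^{-1/2}.
\]
Thus $\E(N-N')^2\le q\{1-r^2+C\kappa^{-1/2}+o(1)\}$. Now use \eqref{e:Nlow}, the inequality $|\log(N/N')|\le|N-N'|/\min(N,N')$, the boundedness of $\psi_l$, and $m/(Kq)\to2\kappa+2$. They give
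\[
\limsup_{m\to\infty}\E(\Psi^\circ_{il})^2\le4\,\frac{\kappa+1}{\kappa-1}\,(1-r^2+C\kappa^{-1/2}),
\]
which proves \eqref{e:var}.

\smallskip
{\it Step 3: comparison with $Q_u$.} Consider the laws of $(e^sx,e^{-s}y)$, $s\in\R$, on $\R^{2m}$. Their score at $s=0$ is $\sqrt m\,Q_u/(1-r^2)$. This transformation adds $4s\sqrt{m/K}$ to $X_{il}$. Differentiating the expectation of the bounded, nondecreasing function $\psi_l$ of $X_{il}$ at $s=0$ yields
\[
\frac{\sqrt m}{1-r^2}\,\E\{\psi_l(X_{il})Q_u\}\ge4\sqrt{m/K}\ \PP(|X_{il}|<\kappa).
\]
By Chebyshev's inequality, \eqref{e:couple} and \eqref{e:var}, the average of $\PP(|X_{il}|\ge\kappa)$ over $i$ is at most $C\kappa^{-2}+o(1)$. Hence $\liminf\E U_lQ_u\ge V_{uu}-C\kappa^{-2}$. With \eqref{e:var}, this gives $\limsup\E(U_l^\circ-Q_u)^2\le C_0\kappa_l^{-1/2}$ for an absolute constant $C_0$. Choose $\kappa_0\ge\max(100,256C_0^2)$. Then, for every fixed $l$,
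\begin{equation}\label{e:level}
\limsup_{m\to\infty}\|U_l^\circ-Q_u\|_{L^2}\le2^{-l}/4 .
\end{equation}

{\it Step 4: the preliminary root.} Let $\eta=\wh T-\sqrt{m/K}\,\theta_u(\beta)$. By \eqref{e:level}, $\E\|\Psi_0^\circ\|_K^2=\E(U_0^\circ)^2\le(9/4)^2+o(1)$. By the law of large numbers and \eqref{e:couple}, with probability tending to one at least half of the $X_{i0}$ satisfy $|X_{i0}|\le\kappa_0-1$. The nonincreasing function $s\mapsto K^{-1}\sum_i\psi_0(X_{i0}-s)$ then has slope at most $-1/2$ on $[-1,1]$. It equals $K^{-1/2}U_0$ at zero and vanishes at $\eta$. So $\eta=O_P(K^{-1/2})$. Since $2^{-l}\ge K^{-1/4}$ for $l\le l_m$, it follows that
\begin{equation}\label{e:close}
\max_{l\le l_m}2^l\|\Psi_l-\Psi_l^\circ\|_K=o_P(1).
\end{equation}

{\it Step 5: the selected level.} For fixed $l$, independence and \eqref{e:level} give
\[
\E\|\Psi^\circ_{l+1}-\Psi^\circ_l\|_K^2=\E(U_{l+1}^\circ-U_l^\circ)^2\le(\tfrac38\,2^{-l})^2+o(1).
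\]
By the law of large numbers and \eqref{e:close}, the probability of stopping at $l$ tends to zero. Hence $\wh l\to\infty$ in probability.

Fix $l_0$. By \eqref{e:close} and the stopping rule, with probability tending to one
\[
|U^\circ_{\wh l}-U^\circ_{l_0}|\le\sum_{l_0\le l<l_m}|U^\circ_{l+1}-U^\circ_l|\ 1\big\{\|\Psi^\circ_{l+1}-\Psi^\circ_l\|_K\le2^{1-l}\big\}.
\]
In the $l$th term, condition on the absolute values of the coordinates of $\Psi^\circ_{l+1}-\Psi^\circ_l$. Their signs are independent and symmetric, so $U^\circ_{l+1}-U^\circ_l$ has conditional second moment $\|\Psi^\circ_{l+1}-\Psi^\circ_l\|_K^2$. The sum therefore has expectation at most $2^{2-l_0}$, for every $m$. Using \eqref{e:level}, letting $l_0\to\infty$, and applying \eqref{e:couple}, we get $U_{\wh l}=Q_u+o_P(1)$.

Finally,
\[
\sqrt m\,(\wh\theta_u-\theta_u(\beta))-U_{\wh l}=K^{-1/2}\sum_i\big\{\eta+\psi_{\wh l}(X_{i\wh l}-\eta)-\psi_{\wh l}(X_{i\wh l})\big\}.
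\]
Each term is at most $|\eta|$ in modulus. It vanishes if $|\eta|\le1$ and $|\Psi_{i\wh l}|\le\kappa_{\wh l}-1$. The stopping rule gives $\|\Psi_{\wh l}\|_K\le\kappa_0+2$. So, when $|\eta|\le1$, the proportion of nonzero terms is at most $(\kappa_0+2)^2/(\kappa_{\wh l}-1)^2=o_P(1)$. As $\sqrt K\eta=O_P(1)$, the right--hand side is $o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Part (i) follows from $\|\wt\beta-\wh\beta_1\|\le1/\log m$ and the strong consistency of $\wh\beta_1$ proved by VSM. We turn to (ii).

\smallskip
{\it Step 1: an equation for the benchmark.} On symmetric matrices with the trace inner product, define ${\cal L}(S)_u=\wt u^\top S\wt u-\wt e_1^\top S\wt e_1$. A quadratic form is determined by its values on ${\cal U}\cup\{e_1\}$. Hence the kernel of ${\cal L}$ consists of the multiples of $I$, and ${\cal L}$ is onto by a dimension count. Thus $V=2{\cal L}{\cal L}^*$ is invertible, and $2{\cal L}^*V^{-1}{\cal L}$ is the projection on the traceless matrices.

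Let $D$ be the derivative of $\theta$ at $\beta$. Since $Dz={\cal L}(S_z)$ and $Q=\sqrt m\,{\cal L}(W)$, we get $J=D^\top V^{-1}D$ and $z^\top D^\top V^{-1}Q=\frac12\sqrt m\tr(S_zW)$. Put $\delta_1=\Omega^{-1}M^\top G(Y^*-M\beta)$ and $\delta_*=\wh\beta_*-\beta$. Then \eqref{e:score} gives
\begin{equation}\label{e:oracle}
\tau_m^{-1}\Omega(\delta_1-\delta_*)+D^\top V^{-1}Q/\sqrt m-J\delta_*=0 .
\end{equation}
Both $\delta_1$ and $\delta_*$ are $O_P(s_m)$, where $s_m=\sqrt{\tau_m/m}$.

Let $\delta^\perp$ denote the component of a vector $\delta$ orthogonal to $\beta$. Every smooth scale invariant $\varphi$ satisfies
\begin{equation}\label{e:hom}
\varphi(\beta+\delta)=\varphi(\beta)+\nabla\varphi(\beta)^\top\delta+O(\|\delta\|\,\|\delta^\perp\|),\qquad\delta\to0 .
\end{equation}
Indeed, $\nabla\varphi(\beta)^\top\beta=0$, and if $\delta=c\beta+\delta^\perp$, then the left--hand side is $\varphi(\beta+\delta^\perp/(1+c))$. This applies to each $\theta_u$.

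\smallskip
{\it Step 2: an equation for $\wt\beta$.} By (R), for some $c>0$,
\[
\sigma_m^2\le C\nu([-m^{-1/2},m^{-1/2}])+C/m=O(m^{-c}).
\]
So $\wh\beta_1-\beta=O_P(m^{-c/2})$. With probability tending to one, $\wt\beta$ minimizes \eqref{e:crit} over a ball containing $\beta$. Put $\delta=\wt\beta-\beta$. Comparing the values of \eqref{e:crit} at $\wt\beta$ and $\beta$, and using Propositions \ref{p:mean} and \ref{p:cov}, we find
\begin{equation}\label{e:rough}
\|\delta\|^2=O_P\big((\tau_m+\wh\tau)/m\big).
\end{equation}
This is polynomially small, since $\tau_m=m^{-2a+o(1)}$ and $a>-1/2$. Hence the minimum is interior with probability tending to one, and
\begin{equation}\label{e:foc}
\wh\tau^{-1}\wh\Omega(\wh\delta_1-\delta)+\wt D^\top V(\wh\beta_1)^{-1}(\wh\theta-\theta(\wt\beta))=0 .
\end{equation}
Here $\wt D$ is the derivative of $\theta$ at $\wt\beta$, $\wh\Omega=M^\top G(\wh\beta_1)M=\Omega+o_P(1)$, and
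\[
\wh\delta_1=\wh\Omega^{-1}M^\top G(\wh\beta_1)(\wt Y-M\beta)=\delta_1+o_P(s_m).
\]
By Proposition \ref{p:cov} and \eqref{e:hom}, the second term of \eqref{e:foc} equals
\begin{equation}\label{e:second}
D^\top V^{-1}Q/\sqrt m-J\delta+o_P(m^{-1/2}+\|\delta^\perp\|).
\end{equation}

{\it Step 3: the three memory regimes.} If $a=0$, then $\wh\tau$ and $\tau_m$ have a common limit $\tau\in(0,\infty)$, and $\delta=O_P(m^{-1/2})$. Subtracting \eqref{e:oracle} from \eqref{e:foc} gives $(\Omega/\tau+J)(\delta-\delta_*)=o_P(m^{-1/2})$. This suffices, as $\|\I_m\|=O(m)$.

If $a>0$, then $\tau_m\to0$ and $\wh\tau=\tau_m^{3/4+o_P(1)}=o_P(\sqrt{\tau_m})$. By \eqref{e:rough}, the expression \eqref{e:second} is $O_P(m^{-1/2})$. Thus $\delta-\wh\delta_1=O_P(\wh\tau/\sqrt m)=o_P(s_m)$. Similarly, \eqref{e:oracle} gives $\delta_*-\delta_1=o_P(s_m)$. This suffices, as $\|\I_m\|=O(s_m^{-2})$.

If $a<0$, then $\tau_m\to\infty$, $\wh\tau=o_P(\tau_m)$ and $\sqrt{\tau_m}/\wh\tau=o_P(1)$. By \eqref{e:rough}, $\delta=O_P(s_m)$, so the first terms of \eqref{e:oracle} and \eqref{e:foc} are $o_P(m^{-1/2})$. By the rank condition, $J$ is invertible on the orthogonal complement of $\beta$. From \eqref{e:second} we get first $\delta^\perp=O_P(m^{-1/2})$, and then
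\[
(\delta-\delta_*)^\perp=o_P(m^{-1/2}).
\]
Scale invariance gives $D\beta=0$ and $\wt D\wt\beta=0$. Multiplying \eqref{e:oracle} by $\beta^\top$ and \eqref{e:foc} by $\wt\beta^\top$, we obtain $\beta^\top\Omega(\delta_1-\delta_*)=0$ and $\wt\beta^\top\wh\Omega(\wh\delta_1-\delta)=0$. Hence $\beta^\top\Omega(\delta-\delta_*)=o_P(s_m)$, and with the last display, $\delta-\delta_*=o_P(s_m)$. These two bounds give $(\delta-\delta_*)^\top\I_m(\delta-\delta_*)=o_P(1)$.

This proves the first claim of (ii). By \eqref{e:white}, the pair $(Z_1',\sqrt{m/2}\,(W-I))$ has identity covariance and is asymptotically standard normal. The vector $\I_m^{1/2}\delta_*=\I_m^{-1/2}\Delta_m$ is its image under a matrix with orthonormal rows. Such matrices form a compact set, so the second claim follows.

\smallskip
{\it Step 4: part (iii).} Now let $\delta=\I_m^{-1/2}\zeta$. Then $\delta=O(s_m)$ and, in all three regimes, $\delta^\perp=O(m^{-1/2})$. Regard the $Z_t'$ as fixed functions of the data. Under $\E_\zeta$ they are independent normal vectors with covariance $e^\Lambda$, where $\Lambda$ is the traceless part of $\log(\Sigma^{-1/2}\Sigma(\beta_\zeta)\Sigma^{-1/2})$. They are centered, except that $Z_1'$ has mean $\mu=\Sigma^{-1/2}M\delta/s_m=O(1)$. By \eqref{e:hom}, $\Lambda=S_\delta+o(m^{-1/2})=O(m^{-1/2})$. The log--likelihood ratio against $\zeta=0$ is therefore
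\begin{align*}
&-\tfrac m2\tr\{(e^{-\Lambda}-I)W\}+\mu^\top e^{-\Lambda}Z_1'-\tfrac12\mu^\top e^{-\Lambda}\mu\\
&\qquad=\tfrac m2\tr\{S_\delta(W-I)\}-\tfrac m4\tr S_\delta^2+\mu^\top Z_1'-\tfrac12\|\mu\|^2+o_P(1)\\
&\qquad=\zeta^\top\I_m^{-1/2}\Delta_m-\tfrac12\|\zeta\|^2+o_P(1).
\end{align*}
The family is thus locally asymptotically normal with identity information. The stated lower bound is the H\'ajek--Le Cam minimax theorem for such families (van der Vaart and Wellner, 1996, Theorem 3.11.5). By (ii) and Le Cam's third lemma, $\I_m^{1/2}(\wt\beta-\beta_\zeta)$ converges in law to ${\cal N}$ under every $\zeta$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:imp}]
Suppose that such $b_m$ exist. The even functions $g=\sigma^2f$ with $1\le g\le2$ form a complete metric space ${\cal G}$ in the $L^1$ distance. Put
\[
x(t)=\frac{\beta^\top M^\top G(Y(t)-M\beta)}{(\beta^\top\Omega\beta)^{1/2}},\qquad b_m'=\frac{\beta^\top\Omega(b_m-\beta)}{(\beta^\top\Omega\beta)^{1/2}} .
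\]
The series $x$ has spectral density $g$. Let $x_g^*$ be its average with the BLUE weights for $g$. Multiplying \eqref{e:oracle} by $\beta^\top$ shows that $x_g^*$ is the value of $b_m'$ at $b_m=\wh\beta_*$. Since $\I_m\succeq m\Omega/2$,
\[
\phi_m(g):=\E_g\min\{1,\sqrt m\,|b_m'-x_g^*|\}\to0\qquad\mbox{for every }g\in{\cal G}.
\]
Each $\phi_m$ is continuous on ${\cal G}$. Fix $\epsilon>0$. By Baire's theorem, there is an open ball on which $\phi_m\le\epsilon$ for all $m$ beyond some $m_0$. This ball contains a function $g$ equal to $1$ near the origin. For large $m$, it also contains $g_m=g+1\{1\le m|\lambda|\le2\}$.

Let $R_g$ be the $m\times m$ Toeplitz matrix of $g$, so that $R_g\succeq I$. The eigenvalues $c_j$ of $R_g^{-1/2}(R_{g_m}-R_g)R_g^{-1/2}$ are nonnegative, with sum at most $1/\pi$. Under $g$, the likelihood ratio of $g_m$ to $g$ has second moment $\prod_j(1-c_j^2)^{-d/2}\le2^d$. By Cauchy--Schwarz,
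\[
\E_{g_m}\min\{1,\sqrt m\,|b_m'-x_g^*|\}\le(2^d\epsilon)^{1/2}.
\]
By \eqref{e:det} with $a_m=a=0$, we have $\sqrt m(x_g^*-\overline x)\to0$ in $L^2$ under $g$, and hence under $g_m\le2g$. Therefore
\begin{equation}\label{e:contra}
\limsup_{m\to\infty}\E_{g_m}\min\{1,\sqrt m\,|\overline x-x_{g_m}^*|\}\le\epsilon+(2^d\epsilon)^{1/2}.
\end{equation}

Let $m$ be a multiple of $3$, and let $z$ be the average of $x$ over the middle third of the window, minus $\overline x$. Then $m\var(z)\le4$ throughout ${\cal G}$. The weights of $z$ sum to zero, so each BLUE is uncorrelated with $z$ under its own law. Hence $m\cov_g(\overline x,z)\to0$, and with $k(s)=\sin(s/2)/(s/2)$,
\[
m\cov_{g_m}(\overline x-x_{g_m}^*,z)=m\cov_{g_m}(\overline x,z)\longrightarrow\frac1\pi\int_1^2k(s)\{k(s/3)-k(s)\}\,ds>0 .
\]
Along these $m$, the variance of the Gaussian variable $\sqrt m(\overline x-x^*_{g_m})$ eventually exceeds a positive absolute constant. This contradicts \eqref{e:contra} for small $\epsilon$.
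\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. {\it Ann. Statist.} {\bf 2}, 1095--1107.
\item Cao, J., Davis, D., Vander Wiel, S. and Yu, B. (2000). Time-varying network tomography: router link data. {\it J. Amer. Statist. Assoc.} {\bf 95}, 1063--1075.
\item Conti, P. L., De Giovanni, L. and Naldi, M. (2010). Blind maximum likelihood estimation of traffic matrices under long-range dependent traffic. {\it Computer Networks} {\bf 54}, 2626--2639.
\item Conti, P. L., De Giovanni, L. and Naldi, M. (2012). Estimation of traffic matrices in the presence of long memory traffic. {\it Statistical Modelling} {\bf 12}, 29--65.
\item Dahlhaus, R. (1995). Efficient location and regression estimation for long range dependent regression models. {\it Ann. Statist.} {\bf 23}, 1029--1047.
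\item Danka, T. and Totik, V. (2018). Christoffel functions with power type weights. {\it J. Eur. Math. Soc.} {\bf 20}, 747--796. arXiv:1504.03968.
\item Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.
\item Hannan, E. J. (1963). Regression for time series. In {\it Time Series Analysis} (M. Rosenblatt, ed.), 17--37. Wiley.
\item Huber, P. J. (1964). Robust estimation of a location parameter. {\it Ann. Math. Statist.} {\bf 35}, 73--101.
\item Jobson, J. D. and Fuller, W. A. (1980). Least squares estimation when the covariance matrix and parameter vector are functionally related. {\it J. Amer. Statist. Assoc.} {\bf 75}, 176--181.
\item Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} {\bf 35}, 454--466.
\item Nevai, P., Erd\'elyi, T. and Magnus, A. P. (1994). Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials. {\it SIAM J. Math. Anal.} {\bf 25}, 602--614.
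\item Norlyk, A. (2026). Gaussian quasi-maximum likelihood when the mean and the autocovariances share parameters. arXiv:2612.35247.
\item Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Takabatake, T., Yu, J. and Zhang, C. (2025). Optimal estimation for general Gaussian processes. arXiv:2509.04987.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Vardi, Y. (1996). Network tomography: estimating source-destination traffic intensities from link data. {\it J. Amer. Statist. Assoc.} {\bf 91}, 365--377.
\item Vaughan, J., Stoev, S. and Michailidis, G. (2010). Network-wide statistical modeling and prediction of computer traffic. arXiv:1005.4641.
\end{list}

\end{document}
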